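\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\newproof{pot}{Proof of Theorem \ref{thm:main}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Conforming Approximation of Optimal Convex Shapes in $\mathbb{R}^3$ with Piecewise Linear Finite Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Piecewise linear finite elements have been expected to fail for shape optimization among convex domains in $\mathbb{R}^3$, unless convexity is relaxed or a symmetry is imposed. We show that they do not. Every convex body is the limit of exactly convex polyhedra that arise from uniform refinements of one reference triangulation by uniformly bi-Lipschitz, piecewise linear deformations. The error is $O(h^{1/2})$ in general and has the optimal order $h^2$ for smooth bodies of positive curvature. For an eigenvalue problem in optimal insulation this yields convergence of the discrete optimal domains and an error estimate, without assumptions on symmetry or regularity. The motion of the nodes is essential: on every prescribed shape regular family of planar triangulations, convex piecewise linear functions fail to be dense in the convex functions.
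\end{abstract}

\begin{keyword}
shape optimization \sep convexity \sep conforming finite elements \sep optimal insulation \sep error estimates
\MSC[2020] 49Q10 \sep 52A27 \sep 65N25 \sep 65N50
\end{keyword}
\end{frontmatter}

\section{Introduction}

A convexity constraint provides the compactness that many shape optimization problems lack. If a PDE has to be solved on the unknown domain, the natural discretization moves the nodes of a reference triangulation, bounds the distortion of the elements, and requires the deformed polyhedron to be convex. Bartels and Wachsmuth \cite{BW} proved that this scheme converges in the plane, under a regularity assumption on the solution.

In $\mathbb{R}^3$ their argument breaks down, because a polyhedron that interpolates a convex surface need not be convex. Moreover, Chon\'e and Le Meur \cite{CLM} showed that for a wide class of meshes, convex P1 functions of two variables are not dense in the convex functions. A similar obstruction has been expected for convex domains, see the introductions of \cite{KBW} and \cite{BKW}. For this reason Keller, Bartels and Wachsmuth \cite{KBW} restrict an eigenvalue problem from optimal insulation \cite{BBN,BB} to rotationally symmetric domains. Later work relaxes the convexity constraint \cite{BKW,BBK} or uses curved elements \cite{BKW}, based on the density of convex P2 functions \cite{W}. Other approaches use a weaker notion of convexity \cite{AM}, intersections of half-spaces \cite{LRO}, or anisotropic triangulations of varying connectivity \cite{Mi}.

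We show that the original scheme converges in $\mathbb{R}^3$. Every convex body can be approximated at an algebraic rate by convex P1 deformations of a uniformly refined reference triangulation. For a given reference triangulation, the bound on the deformations depends only on the radii of an inscribed and a circumscribed ball (Theorem \ref{thm:main}). As a consequence, the insulation problem can be discretized conformingly without any symmetry, and the optimal value is approximated from above with an error of order $h^{1/2}$ (Theorem \ref{thm:ins}).

We also show that the obstruction of Chon\'e and Le Meur is universal if the nodes are fixed. Their argument uses directions that the edges avoid. Le Meur \cite{LM} showed that the effect is local and not tied to special meshes, and traced it to a lack of richness of the refinement. To our knowledge this leaves open families such as pinwheel meshes, whose edge directions become dense everywhere. We prove that a lower bound on the angles alone prevents convergence (Theorem \ref{thm:fixed}).

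Several ideas are borrowed. Gradient jumps of the wrong sign are repaired by a strictly convex P1 function as in \cite{W}. Points are perturbed into general position as in \cite{BDG}. Fitting a fixed mesh to a geometry by moving its nodes is the idea of universal meshes \cite{RL}, and we carry it out with the convex combination maps of \cite{F,FG}. Our results concern global discrete minimizers. We do not analyze their iterative computation, and we do not know whether the exponent $1/2$ is optimal.

In Section \ref{sec:setting} we define the discrete domains and state the approximation theorem. It is proved in two steps. In Section \ref{sec:poly} we approximate convex bodies by polytopes without small angles or short edges, and in Section \ref{sec:fit} we deform the reference triangulation onto such a polytope. Section \ref{sec:ins} treats the insulation problem and Section \ref{sec:fixed} fixed triangulations.

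\section{Deformed Triangulations and Admissible Discrete Domains}
\label{sec:setting}

Let $\widehat\Omega\subset\mathbb{R}^3$ be a compact polyhedron with a conforming triangulation $\widehat{\mathcal T}_1$. We assume that there is a homeomorphism $\Theta$ of $\widehat\Omega$ onto the closed unit ball which, on every closed element, is of class $C^2$ with $\det D\Theta>0$. For example, $\widehat\Omega$ may be any simplicial convex polytope around the origin, divided into the cones over its facets. With its gauge function $\|\cdot\|$ we can then take
\[
\Theta(x)=\big((1-\beta(\|x\|))\,c+\beta(\|x\|)\,\|x\|/|x|\big)\,x,
\]
where $c>0$ is small and $\beta$ is smooth and nondecreasing, with $\beta=0$ on $[0,1/4]$ and $\beta=1$ on $[1/2,\infty)$.

For $h=2^{-k}$ let $\widehat{\mathcal T}_h$ be the usual uniform refinement of level $k$, cf.\ \cite{Bey}. That is, every element is identified affinely with
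\[
S=\{x\in\mathbb{R}^3: 0\le x_3\le x_2\le x_1\le 1\},
\]
respecting a global numbering of the vertices, and is cut by the planes $x_i\in h\mathbb{Z}$ and $x_i-x_j\in h\mathbb{Z}$. These triangulations are conforming, nested and uniformly shape regular, and every element of every level is refined in the same pattern as $S$. The pattern is invariant under $x\mapsto(1-x_3,x_1-x_3,x_2-x_3)$, which permutes the faces of $S$ cyclically. Hence any given face of an element may be identified with $S\cap\{x_3=0\}$.

We write $\mathcal S^1(\mathcal T)$ for the continuous, elementwise affine functions on a triangulation $\mathcal T$. As in \cite{BW,KBW}, the admissible discrete domains are
\begin{align*}
\mathcal A_h(L)=\big\{\Phi_h(\widehat\Omega):\ &\Phi_h\in\mathcal S^1(\widehat{\mathcal T}_h)^3\text{ is injective, }\Phi_h(\widehat\Omega)\text{ is convex,}\\
&\|D\Phi_h\|_{L^\infty}+\|[D\Phi_h]^{-1}\|_{L^\infty}\le L\big\}.
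\end{align*}
With the Hausdorff distance $d_{\mathcal H}$ we set
$e_h(K)=\inf\{d_{\mathcal H}(K,P):P\in\mathcal A_h(L)\}$.

\begin{theorem}\label{thm:main}
Let $0<r\le R$. There are $L,C,h_0>0$, depending only on $r$, $R$, $\widehat{\mathcal T}_1$ and $\Theta$, such that every convex body $K$ with $B_r\subset K\subset B_R$ has the following properties.
\begin{enumerate}
\item[(i)] $e_h(K)\le Ch^{1/2}$ for all $h\le h_0$.
\item[(ii)] If $\partial K$ is of class $C^{1,1}$, then $e_h(K)=O(h)$.
\item[(iii)] If $\partial K$ is of class $C^2$ with positive Gauss curvature, then $e_h(K)=O(h^2)$.
\end{enumerate}
\end{theorem}

In (ii) and (iii) the implied constants depend on $K$, but $L$ does not. The order in (iii) cannot be improved, even by arbitrary polytopes with $O(h^{-2})$ vertices, cf.\ \cite{Gr}.

Besides basic convex geometry \cite{Sch} we use three known results.
\begin{enumerate}
\item[(L)] \emph{Local lemma} \cite[Chapter 5]{AS}. Consider finitely many events, each determined by at most $n$ members of a family of independent random variables, with each variable involved in at most $n$ events. If every event has probability at most $1/(4n^2)$, then with positive probability none occurs.
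\item[(D)] \emph{Degree argument} \cite{Li}. A P1 map of a triangulated ball in $\mathbb{R}^d$ which has positive Jacobians and maps the boundary homeomorphically onto the boundary of a ball-like polyhedron is a homeomorphism onto this polyhedron.
\item[(F)] \emph{Floater's theorem} \cite[Theorem 4.1]{F}. Let a P1 map of a triangulated planar disk take the boundary homeomorphically onto the boundary of a convex polygon, and every interior node to a convex combination, with positive weights, of the images of its neighbors. Call an interior edge \emph{dividing} if both of its ends lie on the boundary. If no dividing edge is mapped into the boundary, the map is a homeomorphism onto the polygon.
\end{enumerate}

\section{Polytopes with Well-Shaped Facets}
\label{sec:poly}

Where the principal curvatures of a body are very different, the usual approximating polytopes have facets with very small angles, which cannot be resolved by a shape regular triangulation. We avoid this by constructing the normal fan. A lower bound for the angles of the facets corresponds to an \emph{upper} bound for the angles in the fan, and such a bound still allows thin triangles.

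Let $s_K$ be the support function of $K$. If it is of class $C^2$ on $\mathbb{R}^3\setminus\{0\}$ and $|p|=1$, then $D^2s_K(p)p=0$ and the other two eigenvalues are the principal radii of curvature. We denote the larger one by $\mu(p)$. In this section all constants are absolute, and $a\simeq b$ means $ca\le b\le Ca$. A polytope is simple if exactly three edges meet at each vertex.

\begin{proposition}\label{prop:poly}
There are $\alpha_0,\eta,\delta_0,c,C>0$ with the following property. Let $s_K\in C^2(\mathbb{R}^3\setminus\{0\})$ have principal radii in $[\varrho,\Lambda]$, where $\varrho>0$. Let $\delta\le\delta_0$ and assume that
\begin{equation}\label{eq:osc}
|D^2s_K(p)-D^2s_K(q)|\le\eta\,\mu(p)\quad\text{for }p,q\in S^2,\ |p-q|\le10\delta.
\end{equation}
Then there is a simple polytope $P$ with $d_{\mathcal H}(P,K)\le C\Lambda\delta^2$ such that
\begin{enumerate}
\item[(P1)] all angles of all facets are at least $\alpha_0$,
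\item[(P2)] all edges have length at least $c\varrho\delta$,
\item[(P3)] the unit normals of adjacent facets differ by at most $C\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
We write $s_K=g+\frac\varrho2|\cdot|$. The function $g$ is convex and positively homogeneous, and $\frac12D^2s_K\le D^2g\le D^2s_K$.

\emph{Step 1: A coarse fan.} Let $(p_i^0)$ be a maximal $\delta$-separated subset of $S^2$, and let $w_i$ be a unit eigenvector of $D^2s_K(p_i^0)$ for $\mu(p_i^0)$. We choose points $p_i$ independently and uniformly in the caps of radius $\delta/10$ around $p_i^0$. For distinct indices whose unperturbed points have mutual distances at most $5\delta$, we consider two kinds of events: that $|(p_j-p_i)\cdot w_i|<\gamma\delta$, and that one of four points is closer than $\gamma\delta$ to the circle through the other three. Each has probability at most $C\gamma$, and each point is involved in boundedly many. By (L) we can fix an absolute $\gamma>0$ and points for which none occurs.

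Let $N$ be the convex hull of the $p_i$. They are $0.8\delta$-separated, and the plane of a facet cuts off an empty cap, whose radius is at most $1.1\delta$. Hence the facets are triangles with sides between $0.8\delta$ and $2.2\delta$, and the sines of their angles exceed $1/3$. The gauge function $\psi$ of $N$ is linear on the cone over each facet, and $1\le\psi\le1+C\delta^2$ on $S^2$. The far vertex of an adjacent facet has distance at least $\gamma\delta$ from the cap, so it lies at least $c\delta^2$ below the plane. Therefore the normal derivative of $\psi$ jumps by at least $c\delta$ across the cone over each edge.

To each facet $T$ and edge $E$ of $N$ we assign the value $\mu_T$ or $\mu_E$ given by $\mu(p_i^0)$ for one of its vertices $p_i$. We take $\eta\le\gamma^2/20$. By \eqref{eq:osc} and the choice of the points, the values of touching facets and edges are comparable, and
\begin{equation}\label{eq:sides}
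|D^2g|\le C\mu_T\ \text{ on }T,\qquad e^\top D^2g\,e\ge c\mu_T\ \text{ on each side of }T,
\end{equation}
where $e$ is the unit direction of the side.

\emph{Step 2: Nodes and convex envelopes.} Let $A\ge2$ be a number to be fixed in Step 5. Until then no constant depends on it. We divide each edge $E$ into $\lceil A\mu_E/\varrho\rceil$ equal \emph{segments}, and call their ends \emph{nodes}. On a facet $T$ we write $\mu=\mu_T$ and define $\sigma$ by
\[
\mu\sigma=\varrho\delta/A,
\]
so that the segments in $\partial T$ have length $\simeq\sigma$. At each node $z$ we prescribe the value $g(z)+\omega_z$. The $\omega_z$ are independent and uniformly distributed in $[0,\kappa\mu\sigma^2]$, with $\mu\sigma^2$ taken from one facet containing $z$. By \eqref{eq:sides} we can fix $\kappa>0$ such that the data are always strictly convex along each edge.

Let $g_T$ be the largest convex function on $T$ which does not exceed the data. On $\partial T$ it is their piecewise linear interpolant, and
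\begin{equation}\label{eq:env}
g\le g_T\le g+C\mu\delta^2.
\end{equation}
The regions where $g_T$ is affine are polygons whose vertices are nodes, and we divide them into triangles by diagonals. Every node in $\partial T$ is a vertex of this triangulation. We call its interior edges \emph{chords}.

\emph{Step 3: Chords are transversal to the sides.} Let $[z,z']$ be a chord, where $z$ is not a corner of $T$. There is a corner $v$ such that $z$ and $z'$ lie on the two sides issuing from $v$. If $z'$ is itself a corner, either of the other corners can serve as $v$. Let $\ell$ be the affine function that equals $g_T$ on a triangle containing the chord. It does not exceed the data, and it attains them at $z$ and $z'$.

Put $t_y(x)=\nabla g(y)\cdot x$, so that $t_y\le g$ and $t_y(y)=g(y)$. For $y\in\{z,z'\}$ the function $\ell-t_y$ equals $\omega_y$ at $y$ and is at most $C\mu\sigma^2$ at the neighboring nodes. Its derivative towards each neighbor is thus at most $C\mu\sigma$. Since $z$ has neighbors in two opposite directions,
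\begin{equation}\label{eq:corner}
|\ell(v)-t_z(v)|\le C\mu\sigma|z-v|,\qquad \ell(v)-t_{z'}(v)\le C\mu\sigma|z'-v|.
\end{equation}
By \eqref{eq:sides} we have $g(v)-t_y(v)\simeq\mu|y-v|^2$. With $|z-v|\ge c\sigma$ it follows that $|z'-v|\le C|z-v|$. The reverse inequality is trivial if $z'$ is a corner, and follows by symmetry otherwise. So the angles of the triangle $vzz'$ are bounded below. Consequently every chord has length at least $c\sigma$ and \emph{forms an angle of at least $c$ with each side of $T$ that it meets}.

The second estimate in \eqref{eq:corner} also holds with absolute values. This needs an argument only if $z'$ is a corner. In this case the derivatives of $\ell-t_{z'}$ along both sides from $z'$ are at most $C\mu\sigma$. Its derivative along the chord is at least $-C\mu\sigma$, because $(\ell-t_{z'})(z)\ge0$. By transversality, its gradient in $T$ is $O(\mu\sigma)$. Thus every chord satisfies
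\begin{equation}\label{eq:link}
|z-v|\simeq|z'-v|,\qquad |t_z(v)-t_{z'}(v)|\le C\mu\sigma|z-v|.
\end{equation}

\emph{Step 4: Jumps across chords.} We call two nodes of $T$ \emph{linked} if they are neighbors, or if they lie on the two sides at some corner $v$ and satisfy \eqref{eq:link}. This relation does not depend on the $\omega_z$. Along a side issuing from $v$, the function $y\mapsto t_y(v)$ decreases at a rate $\simeq\mu|y-v|$. Hence each node is linked to boundedly many others.

Consider two nondegenerate triangles $zz'y$ and $zz'y'$ on opposite sides of $[z,z']$, whose edges all join linked nodes, and where $y$ is a neighbor of $z$ or $z'$. Interpolate the data on them, and let $J$ be the jump of the normal derivative across $[z,z']$. It is an affine function of $\omega_y$ with slope at least $c/\sigma$, since $y$ is within $C\sigma$ of $[z,z']$. The event $|J|<\gamma'\mu\sigma$ therefore has probability at most $C\gamma'$. Each node is involved in boundedly many such events. By (L) we fix an absolute $\gamma'>0$ and values $\omega_z$ for which none occurs.

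The two triangles at a chord are of this form. Indeed, the one on the side of $v$ has its third vertex on $[v,z]$ or $[v,z']$, and this vertex must be a neighbor of $z$ or $z'$. As $g_T$ is convex, its normal derivative jumps by at least $\gamma'\varrho\delta/A$ across every chord.

\emph{Step 5: Jumps across segments.} Extending the $g_T$ homogeneously, we obtain a continuous function $\widetilde g$ which is piecewise linear on a complete simplicial fan. Consider a segment in an edge $E$ of $T$, and an end $z$ of it that is not a corner. The triangle of $T$ containing the segment has a chord $[z,y]$ as an edge. Let $\ell$ be the linear function that equals $\widetilde g$ on this triangle. By Step 3 the restriction of $\ell-t_z$ to the plane spanned by $E$ has norm at most $C\mu\sigma$, and $(\ell-t_z)(y-z)\ge-C\mu\sigma^2$.

Let $\nu$ be the unit normal of this plane pointing towards $T$. Transversality gives $(y-z)\cdot\nu\ge c|y-z|\ge c\sigma$, and so $(\ell-t_z)(\nu)\ge-C\mu\sigma$. The same argument applies to the other facet at $E$, with the same $t_z$. Hence the normal derivative of $\widetilde g$ jumps by at least $-C\varrho\delta/A$ across the segment. By Step 1 we can now fix $A$ such that the normal derivative of
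\[
s=\widetilde g+\tfrac\varrho2\,\psi
\]
jumps by at least $c\varrho\delta$ across every two-dimensional cone of the fan.

It follows that $s$ is the support function of a simple polytope $P$ with this normal fan. Its edge lengths are the jumps, which gives (P2). Its facet normals are the directions of the nodes, which gives (P3). The distance estimate follows from \eqref{eq:env} and the bounds for $\psi$. Finally, the angles of the facet with normal direction $z$ are $\pi$ minus the spherical angles of the fan at $z$. By Step 3 all angles of the triangles in $T$ are at most $\pi-c$, and projection to the sphere changes them by $O(\delta)$. This gives (P1).\qed
\end{proof}

General bodies are reduced to this case by averaging over rotations. An exponential kernel provides the relative estimate \eqref{eq:osc}.

\begin{proposition}\label{prop:smooth}
Let $K=K_0+\overline B_\varrho\subset B_R$ with a compact convex set $K_0$. For all $\delta$ below an absolute constant, there is a simple polytope $P$ with (P1)--(P3) and $d_{\mathcal H}(P,K)\le CR\delta$.
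\end{proposition}

\begin{proof}
By approximation we may assume that $s_{K_0}$ is smooth away from the origin. For $0<\tau\le1$ let $\phi$ be the probability density on $SO(3)$ proportional to $\exp(-|U-I|/\tau)$, with the operator norm, and put
\[
s(x)=\int_{SO(3)}s_{K_0}(Ux)\,\phi(U)\,\mathrm dU+\varrho|x|.
\]
This is a support function with principal radii at least $\varrho$, and $|s-s_K|\le CR\tau$ on $S^2$. For $p,q\in S^2$ we choose a rotation $U_0$ with $U_0p=q$ and $|U_0-I|=|p-q|=:t$. The function $s\circ U_0$ is given by the same formula with the density $\phi(UU_0^{-1})$, which lies between $e^{-t/\tau}\phi$ and $e^{t/\tau}\phi$. Since the integrands are convex in $x$,
\[
e^{-t/\tau}D^2s(p)\le U_0^\top D^2s(q)\,U_0\le e^{t/\tau}D^2s(p).
\]
For $t\le\tau$ this gives $|D^2s(q)-D^2s(p)|\le C(t/\tau)\mu(p)$. Thus \eqref{eq:osc} holds if $\tau$ is a large multiple of $\delta$. Along an arc of length $\delta$ leaving $p$ in the eigendirection of $\mu(p)$, the gradient of $s$ then changes by at least $c\mu(p)\delta$. Since $|\nabla s|\le CR$, Proposition \ref{prop:poly} applies with $\Lambda=CR/\delta$.\qed
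\end{proof}

\section{Fitting the Reference Triangulation to a Polytope}
\label{sec:fit}

We now show that these polytopes are themselves admissible discrete domains. In this section constants may depend on $r$, $R$, $\widehat{\mathcal T}_1$ and $\Theta$.

\begin{proposition}\label{prop:fit}
For $0<r\le R$ there are $L,C_1,\delta_1,h_0>0$ with the following property. Let $h\le h_0$, and let $P$ be a simple polytope with $B_r\subset P\subset B_R$ and (P1). If its edges have length at least $C_1h$ and the normals of adjacent facets differ by at most $\delta_1$, then $P\in\mathcal A_h(L)$.
\end{proposition}

\subsection{Separation of Edges}

\begin{lemma}\label{lem:sep}
Let $B_r\subset P\subset B_R$ satisfy (P1) and have edges of length at least $l$. Project the edges radially to arcs on $S^2$. Then the arcs that meet a set of diameter at most $cl$ have a common end, and arcs with a common end form angles of at least $c$.
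\end{lemma}

\begin{proof}
Let $v$ be a vertex of a facet and $y$ a point on a side of the facet not containing $v$, with $t=|v-y|<l/2$. The segment $[v,y]$ cuts the facet into two parts. In one of them the angles at $v$ and $y$ sum to at most $\pi$. This part contains a full side $[v,v']$ and lies in a strip of width at most $t$ parallel to it. At its farthest vertex in the direction $v'-v$, both sides have length at least $l-t$, so the angle there is at most $2\arcsin(t/(l-t))$. By (P1) we get $t\ge cl$.

Hence a path on $\partial P$ which starts at a vertex and is shorter than $cl$ meets only the edges at this vertex. Further, a point of an edge at distance at least $cl/2$ from both ends has distance at least $c'l$ from the other sides of the two adjacent facets. The claim follows because the radial projection is bi-Lipschitz, with constants depending on $r$ and $R$.\qed
\end{proof}

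\subsection{Deformation of a Single Element}

We fix a smooth $\chi:\mathbb{R}^3\to[0,1]$ supported in $B_1$, with $\chi=1$ on $B_{1/2}$ and $|\nabla\chi|\le3$. For $\gamma>0$ and $k_1\in\mathbb{N}$ we consider the following data.
\begin{enumerate}
\item[(a)] A tetrahedron $T$ with diameter at most $1/\gamma$ and inradius at least $\gamma$, identified affinely with $S$, and its face $F=\{x_3=0\}$.
\item[(b)] A set $\Gamma\subset F$ which divides $F$ into convex \emph{cells}. It consists either of at most three disjoint line segments, each joining two sides of $F$, or of three line segments joining $\partial F$ to a point at distance at least $\gamma$ from $\partial F$.
\item[(c)] For each end $a_j\in\partial F$ of $\Gamma$, a node $\widehat a_j$ of level $k_1$ on the same side of $F$ with $|a_j-\widehat a_j|\le\gamma/12$. The open balls $B_{2\gamma}(\widehat a_j)$ are disjoint, and each meets only the two faces of $T$ that contain this side.
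\end{enumerate}
With $\chi_j(x)=\chi((x-\widehat a_j)/\gamma)$ we put
\begin{equation}\label{eq:shift}
\Sigma_0(x)=x+\sum_j\chi_j(x)(a_j-\widehat a_j).
\end{equation}

\begin{lemma}\label{lem:local}
There are $k_2$ and $C$, depending only on $\gamma$ and $k_1$, and a continuous map $\Xi:T\to\mathbb{R}^3$ with the following properties. On each element of level $k_2$ it is of class $C^2$, with $|D\Xi|+|D^2\Xi|\le C$ and $\det D\Xi\ge1/C$. It equals $\Sigma_0$ on the three faces other than $F$. It maps $F$ homeomorphically onto itself, and each triangle of level $k_2$ in $F$ into a closed cell.
\end{lemma}

\begin{proof}
We first construct $\Xi$ for fixed data.

\emph{Step 1: Near $\partial F$.} Let $b_j$ be the barycentric coordinate of $T$ that belongs to the corner of $F$ opposite to $a_j$. Let $\xi_j$ be the direction of $\Gamma$ at $a_j$, and $\widehat\xi_j$ that of a side of $F$ not containing $a_j$, normalized by $\nabla b_j\cdot\xi_j=\nabla b_j\cdot\widehat\xi_j=1$. For a small dyadic $\tau>0$ we choose a smooth $q:[0,1]\to[0,2\tau]$ with $q(t)=t$ on $[0,\tau]$, and set
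\[
\Sigma(x)=\Sigma_0(x)+\sum_j\chi_j(x)\,q(b_j(x))\,(\xi_j-\widehat\xi_j).
\]
Near $\widehat a_j$ this map moves points parallel to the side containing $a_j$, and $b_j$ is constant in that direction. For small $\tau$ it is therefore a diffeomorphism of $T$ with $\det D\Sigma\ge1/2$. It preserves $x_3$, equals $\Sigma_0$ on the other faces, and satisfies
\begin{equation}\label{eq:stub}
\Sigma(\widehat a_j+t\widehat\xi_j)=a_j+t\xi_j\qquad\text{for }0\le t\le\tau.
\end{equation}
Let $F'\subset F$ be the triangle where all three barycentric coordinates of $F$ are at least $\tau$. For small $\tau$ we have $\Sigma(F')=F'$, and outside $F'$ the set $\Gamma$ consists of the pieces \eqref{eq:stub}.

Let $\zeta$ be a smooth cutoff function on $F$ which equals one on $F'$ and vanishes near $\partial F$. With the nodal interpolant $\mathcal I_k$ of level $k$ we define on $F$
\[
f_t=\Sigma+(1+t)\,\zeta\,(\mathcal I_k\Sigma-\Sigma),\qquad -1\le t\le0.
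\]
For large $k$ these maps are close to $\Sigma$ in $W^{1,\infty}$, so they are homeomorphisms of $F$ with positive Jacobians. They satisfy \eqref{eq:stub}, and $f_0$ restricts to a P1 homeomorphism of $F'$.

\emph{Step 2: Inside $F'$.} For large $k$ we can draw a copy $\widehat\Gamma$ of $\Gamma\cap F'$ along edges of level $k$. It consists of disjoint simple paths, or of three paths from one interior node, and meets $\partial F'$ exactly in its ends $\widehat a_j+\tau\widehat\xi_j$. We can arrange that no two of its edges belong to one triangle, by leaving the interior node along alternate edges and by shortcutting sharp turns. The paths divide $F'$ into disks, which correspond to the convex pieces into which $\Gamma$ divides $F'$.

We increase $k$ by one. A dividing edge of one of the disks then cuts off a corner that is filled by a single triangle. Such corners occur only at the corners of $F'$ and at the ends of $\widehat\Gamma$ on $\partial F'$. At these points the convex pieces have angles less than $\pi$.

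We define a P1 map $f_1$ on $F'$ as follows. It equals $f_0$ on $\partial F'$. It takes the nodes of each path to equidistant points of the corresponding line segment of $\Gamma\cap F'$. Every other node is taken to the mean of the images of its neighbors. By (F), applied to each disk, $f_1$ is a homeomorphism of $F'$ with $f_1(\widehat\Gamma)=\Gamma\cap F'$.

Under each of $f_0$ and $f_1$, the image of an interior node of $F'$ is a convex combination of the images of its neighbors with positive weights. As in \cite{FG} we interpolate these weights linearly and solve the resulting linear systems. By (F) this yields P1 homeomorphisms $f_t$ of $F'$ for $0\le t\le1$, which depend smoothly on $t$ and have fixed boundary values. We extend them by $f_0$ to $F$. Then $f_1^{-1}(\Gamma)$ is a union of edges, so $f_1$ maps each triangle into a closed cell.

\emph{Step 3: Extension to $T$.} For a small dyadic $\theta>0$ and $x=(y,x_3)$ we set
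\[
\Xi(x)=\Sigma(y,x_3)+f_t(y)-\Sigma(y,0),\qquad t=\max\{1-x_3/\theta,\,-1\}.
\]
It differs from $\Sigma$ only on $\operatorname{supp}\zeta\times[0,2\theta]$, which does not meet the other faces if $\theta$ is small. It preserves $x_3$, and on this set $D_y\Xi=Df_t+O(\theta)$. So its Jacobian is positive for small $\theta$. It is smooth on the elements of a sufficiently high level, because the planes $x_1,x_2,x_1-x_2,x_3=\text{const}$ are part of the refinement pattern. On $F$ it equals $f_1$.

\emph{Step 4: Uniformity.} Up to translations, the data (a)--(c) form a compact set. For data close to given ones we keep $\tau,q,\zeta,k,\widehat\Gamma$ and $\theta$. The maps $\Sigma$, $f_1$ and $f_t$, $t\le0$, depend continuously on the data. For $0<t<1$ we add to $f_t$ the linear interpolation in $t$ of the changes of $f_0$ and $f_1$. Then $\Xi$ varies continuously in the piecewise $C^2$ norm and retains its properties. A finite covering gives uniform $k_2$ and $C$.\qed
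\end{proof}

\subsection{The Global Deformation}

We can now prove Proposition \ref{prop:fit}.

\begin{proof}
We work on the coarser triangulation $\widehat{\mathcal T}_H$ with $H=2^kh$, where $k$ is fixed in Step 2. We assume that $H$ is small and that the edges of $P$ have length at least $C_2H$, with a large $C_2$ independent of $k$. At the end we take $C_1=2^kC_2$. Let $\Gamma_P\subset S^2$ be the radial projection of the edges of $P$.

\emph{Step 1: General position.} We place the nodes of $\widehat{\mathcal T}_H$ at their images under $\Theta$, and move the boundary nodes independently and uniformly in spherical caps of radius $\gamma_0H$. The resulting P1 map satisfies $|D\Theta_H-D\Theta|\le C(\gamma_0+H)$. For a small fixed $\gamma_0$ its Jacobians are thus positive, and $D\Theta_H$ and its inverse are bounded.

The boundary triangles are shape regular with vertices on $S^2$, so their outer normals are within $CH$ of the radial direction. The composition of $\Theta_H|_{\partial\widehat\Omega}$ with the radial projection preserves orientation on each triangle and has degree one. Hence it is a homeomorphism onto $S^2$. By (D), $\mathcal T_H=\Theta_H(\widehat{\mathcal T}_H)$ triangulates a star-shaped polyhedron $G$. No element has four vertices on $S^2$, since its volume would be $O(H^4)$.

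For large $C_2$, Lemma \ref{lem:sep} shows that near any boundary triangle $\Gamma_P$ consists of at most three arcs with a common end. We consider the events that a boundary node is within $\gamma_1H$ of $\Gamma_P$, and that the projection of a boundary edge is within $\gamma_1H$ of a vertex of $\Gamma_P$. They have probability at most $C\gamma_1$. By (L) we fix $\gamma_1>0$ and nodes for which none occurs.

\emph{Step 2: Resolving the edges.} The cone over $\Gamma_P$ meets each boundary triangle in straight lines, and the cells are its intersections with the cones over the facets of $P$. By Step 1 and Lemma \ref{lem:sep}, the points $a_j$ where this cone crosses boundary edges have distance at least $cH$ from each other and from the nodes. We choose $\gamma$ small, then $k_1$ large, and let $\widehat a_j$ be a nearest node of level $k_1$ on the same edge. After scaling by $1/H$, every element with a boundary face satisfies (a)--(c).

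On these elements we define $\Xi$ by Lemma \ref{lem:local}. On all others we use the scaled formula \eqref{eq:shift}, whose Jacobian is at least $3/4$. This gives a continuous map on $G$. On each element of level $k_2$ it satisfies $|D\Xi|+H|D^2\Xi|\le C$ and $\det D\Xi\ge1/C$.

For $k\ge k_2$ the nodal interpolant $\Xi_h$ of level $k$ has $|D\Xi_h-D\Xi|\le C2^{-k}$. We fix $k$ so large that $\det D\Xi_h\ge1/(2C)$ and that the images of the fine elements have diameter at most $H$. By (D), $\Xi_h$ maps every boundary triangle of $\mathcal T_H$ homeomorphically onto itself. Since the cells are convex, it maps every fine boundary triangle into the cone over one facet of $P$.

\emph{Step 3: Radial deformation.} With the gauge functions of $G$ and $P$, and with $\beta$ from Section \ref{sec:setting}, let
\[
\Psi(x)=\big((1-\beta(|x|))\,r+\beta(|x|)\,\|x\|_G/\|x\|_P\big)\,x.
\]
This map takes $\partial G$ radially onto $\partial P$. The factor in front of $x$ is at least $r$ and nondecreasing along rays. Thus $\det D\Psi\ge r^3$, and clearly $|D\Psi|\le C$.

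The gradient of $\|\cdot\|_G$ is within $CH$ of $x/|x|$. On the cone over a facet of $P$ with normal $\nu$, the gradient of $\|\cdot\|_P$ is $\nu/s_P(\nu)$. By Lemma \ref{lem:sep}, a deformed fine element that meets $\{|x|\ge1/4\}$ meets only cones over mutually adjacent facets. Hence $D\Psi$ oscillates by at most $C(H+\delta_1)$ on each deformed fine element. These elements are uniformly shape regular. For small $h_0$ and $\delta_1$, the affine interpolant of $\Psi$ on each of them therefore has a bounded gradient and a Jacobian of at least $r^3/2$.

Let $\Phi_h\in\mathcal S^1(\widehat{\mathcal T}_h)^3$ have the nodal values of $\Psi\circ\Xi_h\circ\Theta_H$. We have shown that its Jacobians are positive and that $\|D\Phi_h\|_{L^\infty}+\|[D\Phi_h]^{-1}\|_{L^\infty}\le L$. It maps every boundary triangle onto the radial projection to $\partial P$ of its image under $\Xi_h\circ\Theta_H$, because this projection is a flat triangle in one facet. So $\Phi_h$ maps $\partial\widehat\Omega$ homeomorphically onto $\partial P$, and (D) completes the proof.\qed
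\end{proof}

\begin{pot}
We take the constants of Proposition \ref{prop:fit} for the radii $r/2$ and $2R$. Given $\varrho$, we choose $\delta=C_3h/\varrho$, with $C_3$ so large that (P2) gives edges of length at least $C_1h$.

For (iii), the support function is of class $C^2$ with positive principal radii \cite[Section 2.5]{Sch}, and \eqref{eq:osc} holds for small $\delta$ by uniform continuity. Proposition \ref{prop:poly} gives the error $C\Lambda h^2/\varrho^2$. For (ii), we have $K=K_0+\overline B_\varrho$ for some $\varrho>0$, and Proposition \ref{prop:smooth} gives the error $Ch/\varrho$. For (i), we apply Proposition \ref{prop:smooth} to $K+\overline B_\varrho$ with $\varrho=h^{1/2}$. In each case $\delta\to0$, uniformly in $K$ in case (i). For small $h$ the polytope thus belongs to $\mathcal A_h(L)$ by Proposition \ref{prop:fit}.\qed
\end{pot}

\section{Discretized Problem of Optimal Insulation}
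\label{sec:ins}

\subsection{Continuous and Discrete Problem}

We identify convex domains with their closures. The decay rate of the temperature in a body $\Omega$, coated optimally with a mass $m>0$ of insulating material, is
\[
\lambda_m(\Omega)=\min_{\|u\|_{L^2(\Omega)}=1}J_m(u,\Omega),\quad
J_m(u,\Omega)=\int_\Omega|\nabla u|^2\,\mathrm dx+\frac1m\Big(\int_{\partial\Omega}|u|\,\mathrm ds\Big)^2,
\]
see \cite{BBN}. For a convex body $Q\subset\mathbb{R}^3$ and $0<M<|Q|$ we consider
\begin{align*}
\text{Minimize }&\lambda_m(\Omega)\\
\text{w.r.t. }&\Omega\subset Q\text{ convex with }|\Omega|=M,\tag{$\mathbf{P_m}$}\label{Pm}
\end{align*}
with optimal value $\lambda^*$. All admissible domains contain a ball of a fixed radius $r=r(Q,M)$.

We discretize the functional as in \cite{BB}. Let $|u|_\varepsilon=(u^2+\varepsilon^2)^{1/2}$ with $0\le\varepsilon\le1$, and let $\mathcal I_h$ be the nodal interpolant. The discrete problem is
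\begin{align*}
\text{Minimize }&\int_{\Omega_h}|\nabla u_h|^2\,\mathrm dx+\frac1m\Big(\int_{\partial\Omega_h}\mathcal I_h|u_h|_\varepsilon\,\mathrm ds\Big)^2\\
\text{w.r.t. }&\Omega_h=\Phi_h(\widehat\Omega)\in\mathcal A_h(L),\quad u_h\in\mathcal S^1(\Phi_h(\widehat{\mathcal T}_h))\tag{$\mathbf{P_{m,h,\varepsilon}}$}\label{Ph}\\
\text{s.t. }&\Omega_h\subset Q,\quad|\Omega_h|=M,\quad\|u_h\|_{L^2(\Omega_h)}=1,
\end{align*}
with optimal value $\lambda^*_{h,\varepsilon}$.

\subsection{Convergence}

\begin{lemma}\label{lem:lip}
Let $\Omega,\Omega'$ be convex bodies between $B_r$ and $B_R$ with $d_{\mathcal H}(\Omega,\Omega')\le t\le r/2$. Let $u\in H^1(\Omega)$ have $\|u\|_{L^2(\Omega)}=1$, and put $w(x)=u(x/(1+t/r))$. Then, with $C=C(r,R,m)$,
\[
J_m(w,\Omega')\le(1+Ct)J_m(u,\Omega),\qquad\|w\|_{L^2(\Omega')}^2\ge1-Ct\|u\|_{H^1(\Omega)}^2.
\]
In particular, $\lambda_m$ is locally Lipschitz continuous with respect to $d_{\mathcal H}$.
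\end{lemma}

\begin{proof}
We have $(1-t/r)\Omega\subset\Omega'\subset\widetilde\Omega:=(1+t/r)\Omega$. Let $Z=\widetilde\Omega\setminus\Omega'$, so that $|Z|\le Ct$. Integration along the outer normals of $\Omega'$ gives
\[
\int_{\partial\Omega'}|w|\,\mathrm ds\le\int_{\partial\widetilde\Omega}|w|\,\mathrm ds+\int_Z|\nabla w|\,\mathrm dx.
\]
For a polytope $\Omega'$ and smooth $w$ this is immediate, since the prisms over the facets are disjoint. The general case follows by approximation. By the Cauchy--Schwarz inequality, the square of the right-hand side is at most
\[
(m+|Z|)\Big(\frac1m\|w\|_{L^1(\partial\widetilde\Omega)}^2+\|\nabla w\|_{L^2(Z)}^2\Big).
\]
Thus $J_m(w,\Omega')\le(1+|Z|/m)J_m(w,\widetilde\Omega)$, and scaling gives the first estimate. The second follows by integrating the trace inequality on $\partial(\theta\Omega)$ over $|\theta-1|\le t/r$. Finally, $\lambda_m$ is bounded on the class under consideration, as constant test functions show.\qed
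\end{proof}

By Lemma \ref{lem:lip} and Blaschke's selection theorem, \eqref{Pm} has a solution, cf.\ \cite[Proposition 1]{KBW}.

\begin{theorem}\label{thm:ins}
There is $L_0$, depending only on $Q$, $M$, $\widehat{\mathcal T}_1$ and $\Theta$, such that for $L\ge L_0$ and small $h$ the problem \eqref{Ph} has a solution, and
\[
0\le\lambda^*_{h,\varepsilon}-\lambda^*\le C(h^{1/2}+\varepsilon)
\]
with $C$ independent of $h$, $\varepsilon$ and $L$. As $(h,\varepsilon)\to0$, discrete optimal domains have accumulation points with respect to $d_{\mathcal H}$, and each of these solves \eqref{Pm}.
\end{theorem}

\begin{proof}
Let $\Omega^*$ solve \eqref{Pm}, with the origin chosen such that $B_r\subset\Omega^*$. The bodies $K_t=(1-t)\Omega^*+tQ$ lie between $\Omega^*$ and $Q$, and $|K_t|\ge M+ct$ by the Brunn--Minkowski inequality. Theorem \ref{thm:main} provides $L_0$ and $P\in\mathcal A_h(L_0/2)$ with
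\[
(1-Ch^{1/2})K_t\subset P\subset(1+Ch^{1/2})K_t.
\]
Let $\Omega_h'$ be the dilation of $P$ with volume $M$. If $t$ is a large multiple of $h^{1/2}$, then $\Omega_h'\subset K_t\subset Q$ and $d_{\mathcal H}(\Omega_h',\Omega^*)\le Ch^{1/2}$. For small $h$ it belongs to $\mathcal A_h(L_0)$, so \eqref{Ph} is feasible. The inverses of the admissible $\Phi_h$ are $L$-Lipschitz, since they are defined on convex sets. The feasible nodal values therefore form a compact set, and a solution exists.

Let $u\ge0$ be an eigenfunction of $\Omega^*$. It solves $-\Delta u=\lambda^*u$ with the monotone boundary condition $-\partial_\nu u\in m^{-1}\|u\|_{L^1(\partial\Omega^*)}\operatorname{sign}u$. On convex domains, solutions of such problems with right-hand side in $L^2$ belong to $H^2$, see \cite[Theorem 3.2.3.1]{Gri}. Let $w$ be the function of Lemma \ref{lem:lip} for $\Omega^*$ and $\Omega_h'$, and let $w_h=\mathcal I_hw$. Shape regularity gives $\|w-w_h\|_{H^1(\Omega_h')}\le Ch$, and we have $\mathcal I_h|w_h|_\varepsilon\le w_h+\varepsilon$. After normalizing $w_h$, Lemma \ref{lem:lip} and the trace inequality give the upper bound.

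For a solution $(\Omega_h,u_h)$ of \eqref{Ph} we have $\mathcal I_h|u_h|_\varepsilon\ge|u_h|$, and $\Omega_h$ is admissible in \eqref{Pm}. Hence $\lambda^*\le\lambda_m(\Omega_h)\le\lambda^*_{h,\varepsilon}$. The last assertion follows from Blaschke's theorem and the continuity of $\lambda_m$.\qed
\end{proof}

\begin{remark}
The domains $\Omega_h'$ can be constructed for any admissible domain in place of $\Omega^*$, independently of the objective. They provide the convex approximating polyhedra whose absence restricts the analysis of \cite{BW} to two dimensions.
\end{remark}

\section{Convex Functions on Fixed Triangulations}
\label{sec:fixed}

Finally, we show that no choice of shape regular meshes can replace the motion of the nodes. Let $B\subset\mathbb{R}^2$ be the unit disk, let $0<\alpha\le\pi/3$, and put
\[
U(x)=\tfrac12x_1^2,\qquad V(x)=\tfrac12\big(x_1\cos\tfrac\alpha2+x_2\sin\tfrac\alpha2\big)^2.
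\]

\begin{theorem}\label{thm:fixed}
There is an absolute constant $c>0$ with the following property. Let $\mathcal T$ be any conforming triangulation of a polygon containing $B$, all of whose angles are at least $\alpha$. If $u,v\in\mathcal S^1(\mathcal T)$ are convex in $B$, then
\[
\max\big\{\|u-U\|_{L^\infty(B)},\|v-V\|_{L^\infty(B)}\big\}\ge c\,\alpha^2.
\]
\end{theorem}

\begin{proof}
We compare the mixed determinant of two Hessians with their commutator. With subscripts denoting derivatives, let
\begin{align*}
\mathcal M(f,g)&=f_{11}g_{22}+f_{22}g_{11}-2f_{12}g_{12},\\
\mathcal W(f,g)&=(f_{11}-f_{22})g_{12}-(g_{11}-g_{22})f_{12},
\end{align*}
and $\mathcal N=\mathcal M\cos\alpha-\mathcal W\sin\alpha$. Then $\mathcal N(U,V)=-\sin^2(\alpha/2)$, and
\begin{equation}\label{eq:forms}
\mathcal M\,\mathrm dx=\mathrm d(f_1\,\mathrm dg_2-f_2\,\mathrm dg_1),\qquad
\mathcal W\,\mathrm dx=\mathrm d(f_1\,\mathrm dg_1+f_2\,\mathrm dg_2).
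\end{equation}
Let $u^\varepsilon,v^\varepsilon$ be mollifications of $u,v$. Outside disks of radius $O(\varepsilon)$ around the nodes, their Hessians are multiples of one matrix of rank one, so $\mathcal N(u^\varepsilon,v^\varepsilon)=0$ there. By scaling, the integral $\mathcal N_z$ over the disk around a node $z\in B$ does not depend on small $\varepsilon$, and neither does the integral of the absolute value.

\emph{Step 1: We show that $\mathcal N_z\ge0$.} Let the edges at $z$ have polar angles $\theta_1<\dots<\theta_k$, and put $n_j=(-\sin\theta_j,\cos\theta_j)$. All gaps, including the one from $\theta_k$ to $\theta_1+2\pi$, are at least $\alpha$. Across the $j$-th edge the gradients of $u$ and $v$ jump by $a_jn_j$ and $b_jn_j$, where $a$ and $b$ belong to the cone
\[
\mathcal C=\Big\{a\in[0,\infty)^k:\sum_ja_jn_j=0\Big\}.
\]
Along the boundary of the disk, $\nabla u^\varepsilon$ and $\nabla v^\varepsilon$ run synchronously around convex polygons $X$ and $Y$ with these edge vectors. By \eqref{eq:forms} and Stokes' theorem,
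\begin{equation}\label{eq:Nz}
\mathcal N_z=\frac12\sum_{i,j}\operatorname{sgn}(j-i)\,a_ib_j\sin(\theta_j-\theta_i-\alpha).
\end{equation}
Let $Y'$ be $Y$ rotated by $-\alpha$. All angles $\theta_i$ and $\theta_j-\alpha$ lie in an interval of length $2\pi$. The area formula for polygons thus gives, for twice the mixed area,
\[
[X,Y']:=|X+Y'|-|X|-|Y'|=\frac12\sum_{i,j}a_ib_j\sin|\theta_j-\alpha-\theta_i|.
\]
Because of the gaps, the terms with $i\ne j$ agree with those in \eqref{eq:Nz}. Hence
\[
\mathcal N_z=[X,Y']-\frac{\sin\alpha}2\sum_ia_ib_i.
\]

By bilinearity we may assume that $a$ and $b$ span extreme rays of $\mathcal C$. Such vectors have at most three nonzero entries and are determined by their support up to a factor. By monotonicity of the mixed area, applied to the $i$-th sides, we have $[X,Y']\ge a_ib_i\sin\alpha$ for every $i$. This proves $\mathcal N_z\ge0$ if the supports share at most two indices. Otherwise $b=ta$ with $t>0$, and \eqref{eq:Nz} gives $\mathcal N_z=2t|X|\cos\alpha\ge0$.

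\emph{Step 2: Comparison with $U$ and $V$.} Let $E$ be the maximum in the theorem. We may assume $E\le1/100$. Fix $0\le\varphi\in C_c^\infty(B_{1/2})$ with integral one. By Step 1,
\[
\lim_{\varepsilon\to0}\int\varphi\,\mathcal N(u^\varepsilon,v^\varepsilon)\,\mathrm dx=\sum_z\varphi(z)\mathcal N_z\ge0.
\]
We have $\int\varphi\,\mathcal M(f,g)\,\mathrm dx=\int f\,\mathcal M(\varphi,g)\,\mathrm dx$. Together with \eqref{eq:forms} this gives, with norms over $B_{1/2}$,
\[
\Big|\int\varphi\,\mathcal N(f,g)\,\mathrm dx\Big|\le C\big(\|f\|_{L^\infty}+\alpha\|\nabla f\|_{L^\infty}\big)\|D^2g\|_{L^1},
\]
and the same bound holds for $\mathcal N(g,f)$. Convexity gives $\|D^2v^\varepsilon\|_{L^1(B_{1/2})}\le C$. The functions $u-U$ and $v-V$ are bounded by $E$ and become convex when $|x|^2/2$ is added. Their gradients are therefore bounded by $2E^{1/2}$ on $B_{3/4}$. We insert these estimates into
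\[
\mathcal N(u^\varepsilon,v^\varepsilon)=\mathcal N(U,V)+\mathcal N(u^\varepsilon-U,v^\varepsilon)+\mathcal N(U,v^\varepsilon-V)
\]
and obtain $\sin^2(\alpha/2)\le C(E+\alpha E^{1/2})$. This implies $E\ge c\alpha^2$.\qed
\end{proof}

\begin{remark}
Suppose that the boundary nodes of a shape regular family of triangulations of the ball may move only along fixed rays from the origin. On the plane $x_3=1$, the gauge function of a convex discrete domain is then a convex P1 function on a fixed triangulation, which is shape regular over $B$. On $B\times\{1\}$, both $1+U$ and $1+V$ are restrictions of gauge functions of convex bodies. To see this, take the supremum of $|x|/2$ and the linear extensions of their tangent functions at points of $B$. By Theorem \ref{thm:fixed} these two bodies cannot both be approximated. The tangential motion of the nodes in Theorem \ref{thm:main} is thus indispensable.
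\end{remark}

\end{document}
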